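# Stable Online Learning with Gradient Variations: An Optimal Trade-off and a Universal Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-variation regret bounds are commonly proved by canceling the stability term $S_T=\sum_t\|x_t-x_{t-1}\|^2$, which says little about its size. We ask how small $S_T$ itself can be against arbitrary convex losses, and we determine the answer up to constants. Let $V_T$ be the gradient variation. For regret of order $\phi(V_T)\sqrt{V_T}$, the optimal stability is of order $\int_1^{V_T}v^{-1}\phi(v)^{-2/3}\,dv$, whatever the horizon and the dimension. Optimal regret thus goes with $S_T=\Theta(\log V_T)$, and bounded $S_T$ is compatible with regret $\sqrt{V_T}\log^cV_T$ if and only if $c>3/2$. We then give a single algorithm, using one gradient per round, with $O(\log V_T)$, $O(d\log V_T)$ and $O(\sqrt{V_T})$ regret for strongly convex, exp-concave and convex losses, together with the optimal $S_T=O(\log V_T)$. In network games with dishonest players, its regret bound gains one more logarithm with every honest layer separating a player from them.

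## 1 Introduction

In online convex optimization, a learner picks a point $x_t$ from a compact convex set $\mathcal X\subseteq\mathbb R^d$ in each round and pays $f_t(x_t)$ for a convex loss $f_t$. Its performance is measured by

$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$

We study how the regret interacts with the change of the environment and the change of the learner:

$$V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2,\qquad S_T=\sum_{t=2}^T\|x_t-x_{t-1}\|^2 .$$

For smooth losses, the gradient variation $V_T$ can replace the horizon in regret bounds (Chiang et al., 2012). Yan et al. (2023) obtained such bounds *universally*, that is, without knowing the curvature of the losses. Their convex rate $O(\sqrt{V_T\log V_T})$ was improved to $O(\sqrt{V_T})$ by Yan et al. (2024) and Yu and Zhao (2026). The stability term $S_T$ is central to this line of work, and it can be controlled in two different senses.

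### 1.1 Relative Stability: A Negative Term in the Regret

The cascaded corrections of Yan et al. (2023) produce inequalities of the form

$$\mathrm{Reg}_T\le B(V_T)-\gamma S_T. \tag{1.1}$$

The negative term absorbs prediction errors and gives fast rates in games (Syrgkanis et al., 2015). However, the regret can be very negative, so (1.1) does not make $S_T$ small. Indeed, optimistic gradient descent can have $S_T=\Omega(\sqrt T)$ while $V_T\le1$ (Proposition 1). A learner can therefore be restless in a calm environment, and in a game it passes this restlessness on to the other players.

### 1.2 Absolute Stability: A Bound on the Movement

This leads to our question: *how small can $S_T$ be, on every loss sequence, for a learner with gradient-variation regret?*

The closest results concern self-play, where $S_T$ is called the second-order path length. Anagnostides et al. (2022) and Farina et al. (2022) bound it by $O(\log T)$, with dimension-dependent constants, by working with nonnegative regrets. For finite games, Liu et al. (2026) and Abbadi et al. (2026) obtain constant individual regret, and Soleymani and Piliouras (2026) also bound a squared Hellinger path length uniformly in time. In the adversarial setting, Wang et al. (2021) study worst-case regret under a budget on unsquared movement. To our knowledge, the trade-off between regret and $S_T$ as a function of $V_T$ has not been studied.

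### 1.3 Our Contributions and Techniques

Theorems 1 and 2 give matching upper and lower bounds for the whole trade-off on convex losses. Theorem 3 attains its optimal-regret end universally. Table 1 summarizes the results.

We also find that universality has a price, which is paid in stability. On strongly convex losses, a learner that knows the curvature has $S_T=O(1)$. A deterministic one-gradient learner that is also optimal for convex losses needs logarithmic $S_T$ on them (Corollary 2).

**Table 1.** Guarantees on arbitrary smooth loss sequences, up to constants. A dash means that no separate bound is provided. Each of our stability bounds is optimal for the convex regret in its row.

| Work | Strongly convex | Exp-concave | Convex | $S_T$ |
|---|---|---|---|---|
| Yan et al. (2023) | $\log V_T$ | $d\log V_T$ | $\sqrt{V_T\log V_T}$ | – |
| Yan et al. (2024); Yu and Zhao (2026) | $\log V_T$ | $d\log V_T$ | $\sqrt{V_T}$ | – |
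| **Theorem 3** | $\log V_T$ | $d\log V_T$ | $\sqrt{V_T}$ | $\log V_T$ |
| **Theorem 1**, $0\le c<3/2$ | – | – | $\sqrt{V_T}\log^cV_T$ | $(\log V_T)^{1-2c/3}$ |
| **Theorem 1**, $c=3/2$ | – | – | $\sqrt{V_T}\log^{c}V_T$ | $\log\log V_T$ |
| **Theorem 1**, $c>3/2$ | – | – | $\sqrt{V_T}\log^cV_T$ | $1$ |

**Technical Contributions.** We read (1.1) as saying that movement earns credit, and we spend that credit on a larger $\gamma$. An interpolated form of optimism makes the price of $\gamma$ sublinear, so infinitely many increases of $\gamma$ need only a finite amount of movement. For universality, we use a correction whose coefficient grows exponentially with the movement so far. The lower bound forces movement at every scale of variation while keeping the learner from saving credit between scales.

**Organization.** Section 2 fixes the setting. Section 3 establishes the trade-off, and Section 4 gives the universal algorithm. The application to games is in Appendix A, and the remaining appendices contain the proofs.

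## 2 Preliminaries

Norms are Euclidean, $\|x\|_A^2=x^\top Ax$, and $\Pi$ is the projection onto $\mathcal X$. All losses are convex and differentiable.

**Assumption 1 (Boundedness).** The set $\mathcal X$ has diameter $1$, and $\|\nabla f_t(x)\|\le1$ on $\mathcal X$.

**Assumption 2 (Smoothness).** Each $\nabla f_t$ is $L$-Lipschitz on $\mathcal X$.

Assumption 1 holds throughout. A diameter $D$ and a gradient bound $G$ are handled by measuring $\mathrm{Reg}_T$, $V_T$ and $S_T$ in units of $GD$, $G^2$ and $D^2$. Following Yan et al. (2023), we call $f$ $\lambda$-strongly convex if

$$f(x)-f(u)\le\langle\nabla f(x),x-u\rangle-\tfrac\lambda2\|x-u\|^2\quad\text{for all }x,u\in\mathcal X,$$

and $\alpha$-exp-concave if this holds with $\frac\alpha2\langle\nabla f(x),x-u\rangle^2$ as the subtracted term. We take $\lambda,\alpha\in(0,1]$.

Our algorithms observe only $g_t=\nabla f_t(x_t)$ and know neither $T$ nor $L$. Fix $x_0\in\mathcal X$ and set

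$$g_0=0,\qquad\delta_t=g_t-g_{t-1},\qquad U_t=1+\sum_{s=1}^t\|\delta_s\|^2 .$$

For linear losses, $1+V_T\le U_T\le2+V_T$. Under Assumption 2,

$$U_T\le2+2V_T+2L^2S_T. \tag{2.1}$$

The *movement*, *variation* and *linearized regret* of a set of rounds are, respectively, $\sum_t\|x_t-x_{t-1}\|^2$, $\sum_t\|\delta_t\|^2$ and $\max_{u\in\mathcal X}\sum_t\langle g_t,x_t-u\rangle$, summed over that set. Linearized regret bounds the regret and is subadditive over disjoint sets.

Round $t$ belongs to *epoch* $k\ge0$ if $4^k\le U_{t-1}<4^{k+1}$. Since $\|\delta_t\|^2\le4$, no epoch is skipped, $U_t\le8\cdot4^k$ in epoch $k$, and epoch $k$ has variation at most $9\cdot4^k$.

**A Brief Review of Optimistic Gradient Descent.** The convex base learner of Yan et al. (2023) plays $x_t=\Pi[\hat x_t-\eta_tg_{t-1}]$ and updates $\hat x_{t+1}=\Pi[\hat x_t-\eta_tg_t]$. Its step size remains constant while the variation is small. It therefore keeps following slow oscillations, which contribute almost nothing to $V_T$.

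**Proposition 1.** *Let $\mathcal X=[-\frac12,\frac12]$, $\hat x_1=0$ and $\eta_t=\eta\le1$. For infinitely many $T$ there are linear losses with $V_T\le1/8$ on which $S_T=\Omega(\eta^2\sqrt T)$.*

## 3 Our Approach

Section 3.1 lowers the price of the negative term, and Section 3.2 uses this to bound the movement. Section 3.3 assembles the algorithm, and Section 3.4 shows that it is optimal. The proofs are in Appendix B.

### 3.1 Interpolated Optimism: A Cheaper Negative Term

The usual optimistic analysis pays $\Theta(\gamma)$ in regret for the term $-\gamma S_T$. To pay less, we choose a target once every $n$ rounds and approach it at constant speed, which divides the squared movement by $n$. A target then influences two blocks of rounds, so the optimism has to look ahead over both.

The procedure $\mathsf{Glide}(n,v)$ takes an integer $n\ge1$ and a number $v\ge4$. Number its rounds $s=1,2,\dots$, and let $x_0,g_0$ here denote the decision and gradient of the round before it starts. Put $W=5\sqrt{n^3v}$ and $y_0=x_0$. In block $j\ge1$, it computes

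$$q_j=\sum_{s=1}^{(j-1)n}g_s+\frac{3n-1}2\,g_{(j-1)n},\qquad y_j=\Pi\big[y_0-q_j/W\big],$$

and plays $x_{(j-1)n+r}=y_{j-1}+\frac rn(y_j-y_{j-1})$ for $r=1,\dots,n$.

**Lemma 1 (Key Lemma).** *If the first $\tau$ rounds of $\mathsf{Glide}(n,v)$ have variation at most $v$ and movement $S$, their linearized regret is at most $W(1-nS/8)$.*

For fixed $v$, the coefficient of $S$ grows like $n^{5/2}$, while its price $W$ grows only like $n^{3/2}$. Blocking is a standard way to limit switching (Arora et al., 2012), and our analysis treats unobserved gradients as errors of optimism, as in Flaspohler et al. (2021).

### 3.2 Cascaded Slowdown: From a Negative Term to Bounded Movement

Once $\mathsf{Glide}(n,v)$ has movement $32/n$, its regret is at most $-3W$. This is enough to pay for a fresh run with twice the block length.

The procedure $\mathsf{Brake}(n,v)$ accordingly works in phases $i=0,1,\dots$. Phase $i$ runs a fresh $\mathsf{Glide}(2^in,v)$ and ends after the first round in which the movement of the phase reaches $32/(2^in)$.

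**Lemma 2.** *On every sequence, $\mathsf{Brake}(n,v)$ has movement at most $66/n$. As long as its variation is at most $v$, its linearized regret is at most $5\sqrt{n^3v}$.*

Slowing down a learner whose regret is negative is the idea behind cautious optimism (Soleymani et al., 2025). Lemma 1 makes the movements of the successive phases summable, which is why no $\log T$ appears.

### 3.3 Overall Algorithm and Guarantee

Let $\phi:[1,\infty)\to[1,\infty)$ be nondecreasing. It is the factor by which the regret may exceed the optimal rate. Define

$$I_\phi(v)=\int_1^v\frac{dw}{w\,\phi(w)^{2/3}}\le\ln v .$$

> **Algorithm 1.** In epoch $k$, run a fresh $\mathsf{Brake}\big(\lfloor\phi(4^k)^{2/3}\rfloor,\ 9\cdot4^k\big)$.

**Theorem 1.** *For all convex losses and all $T$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le30\,\phi(U_T)\sqrt{U_T},\qquad S_T\le132\,\big(1+I_\phi(U_T)\big).$$

*Under Assumption 2, moreover, $U_T\le4V_T+O\big((1+L^2)\ln(2+L)\big)$.*

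For example, $\phi(v)=(1+\ln v)^2$ gives $O(\sqrt{V_T}\log^2V_T)$ regret on smooth losses, and $S_T\le528$ on every sequence of every length.

### 3.4 A Matching Lower Bound

The next result holds on every domain, and it covers randomized learners with full information.

**Theorem 2.** *Suppose that a learner satisfies $\mathbb E\,\mathrm{Reg}_T\le\phi(U_T)\sqrt{U_T}$ for every $T$ and every fixed sequence of linear losses. Then, for every $v\ge1$, some sequence of linear losses with $U_T\le v$ and $T=O(v\,\phi(v)^{4/3})$ forces*

$$\mathbb E\,S_T\ge\frac{I_\phi(v)-8}{19200}.$$

Together, the two theorems determine the trade-off. Their proofs also settle the case of budgets known in advance.

**Corollary 1.**

*(i) Let Assumption 2 hold and let $\phi(2v)=O(\phi(v))$. Among learners with regret $O(\phi(1+V_T)\sqrt{1+V_T})$, the optimal worst-case $S_T$ on sequences with $1+V_T\le v$ is $I_\phi(v)$, up to multiplicative and additive constants. In particular, bounded $S_T$ is attainable if and only if*

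$$\int_1^\infty\frac{dv}{v\,\phi(v)^{2/3}}<\infty .$$

*(ii) Let $v\ge129$ and $0<s\le1/256$. Among learners with $S_T\le s$, the optimal worst-case regret over all horizons and all sequences with $U_T\le v$ is $\Theta(\sqrt{v/s^3})$.*

## 4 Universal Guarantees with Optimal Stability

In epoch $k$, $\mathsf{Brake}$ may incur regret of order $2^k$, which is too much for curved losses. We therefore run an ensemble first, and call $\mathsf{Brake}$ only after the movement of the ensemble has earned this amount. It must do so with $O(1)$ movement per epoch, so we need a negative term that is *exponential* in the movement.

We start from the corrected gradient $g_t+\gamma(x_t-x_{t-1})$, which Yu and Zhao (2026) use with a fixed $\gamma$. We let $\gamma$ grow multiplicatively with the movement. The correction can then be much larger than the gradients, so the meta learner includes it in its optimism, and the base learners absorb it through a growing regularizer.

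> **Algorithm 2.** Start with $\gamma_1=1$ and $z_1=x_0$. In round $t$ of epoch $k$:
>
> 1. If the epoch has just begun, add two base learners, each with rate $\eta_i=2^{-k-2}$ and weight $w_{t,i}=2^k$. One uses the matrices $H_{s,i}=\|\delta_s\|^2I$, and the other uses $H_{s,i}=\delta_s\delta_s^\top$.
> 2. If $\gamma_t>2^k$, play according to $\mathsf{Brake}(1,9\cdot4^k)$, started at the first such round of the epoch. Leave $\gamma$, $z$, the weights and the base learners unchanged.
> 3. Otherwise $t$ is an *ensemble round*. Play $x_t$ as given by (4.1) and (4.2), observe $g_t$, and update by (4.3) and (4.4).

In an ensemble round, base learner $i$ proposes

$$x_{t,i}=\arg\min_{x\in\mathcal X}\Big\{\frac{\eta_i^{-1}+8\gamma_t}2\|x-x_0\|^2+\sum_sh_{s,i}(x)+\langle g_{t-1},x\rangle\Big\}, \tag{4.1}$$

where $s$ runs over the earlier ensemble rounds since its creation. The meta learner finds a probability vector $p_t$ such that

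$$x_t=\sum_ip_{t,i}x_{t,i},\qquad b_t=\gamma_t(x_t-z_t),\qquad p_{t,i}\propto\eta_iw_{t,i}\,e^{\eta_i\langle g_{t-1}+b_t,\,x_t-x_{t,i}\rangle}. \tag{4.2}$$

Appendix C.1 reduces this fixed point to a scalar search over a convex program. The surrogate losses and the updates are

$$h_{t,i}(x)=\langle g_t+b_t,x-x_t\rangle+\eta_i\|x-x_t\|^2_{H_{t,i}},\qquad w_{t+1,i}=w_{t,i}\,e^{-\eta_ih_{t,i}(x_{t,i})}, \tag{4.3}$$

$$\gamma_{t+1}=\gamma_t\big(1+\|x_t-z_t\|^2/140\big),\qquad z_{t+1}=x_t. \tag{4.4}$$

The surrogates adapt those of van Erven and Koolen (2016) and Wang et al. (2019), and the optimistic weights adapt those of Wei et al. (2016). The following lemma shows that the cost of the corrections and of $\mathsf{Brake}$ is recovered.

**Lemma 3.** *Let $\tau$ be a round of epoch $K$, and let $t_k$ be the first round of an epoch $k\le K$. For both $(H_t,\rho)=(\|\delta_t\|^2I,1)$ and $(H_t,\rho)=(\delta_t\delta_t^\top,d)$, and every $u\in\mathcal X$,*

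$$\sum_{t=t_k}^\tau\langle g_t,x_t-u\rangle\le95\rho\,(K-k+1)\,2^k+2^{-k-2}\sum_{t=t_k}^\tau\|x_t-u\|_{H_t}^2 .$$

**Theorem 3.** *Algorithm 2 queries one gradient per round and always has $S_T\le262(1+\ln U_T)$. Its regret is*

- *$O(\lambda^{-1}(1+\ln U_T))$ for $\lambda$-strongly convex losses,*
- *$O(d\alpha^{-1}(1+\ln U_T))$ for $\alpha$-exp-concave losses,*
- *at most $196\sqrt{U_T}$ for convex losses.*

*Under Assumption 2, moreover, $U_T\le4V_T+O\big((1+L^2)\ln(2+L)\big)$.*

The hidden constants are absolute, with no $\log\log T$ factors. By Theorem 2, the stability bound is optimal.

When $\lambda$ is known, optimistic gradient descent attains $O(\log V_T)$ regret with step sizes $\eta_t\le2/(\lambda t)$ (Yan et al., 2023). Its steps satisfy $\|x_t-x_{t-1}\|\le\eta_t+2\eta_{t-1}$, so $S_T=O(\lambda^{-2})$. Such a bound is lost when the curvature is unknown.

**Corollary 2.** *Consider a deterministic learner that observes only $g_t$ and has $O(\sqrt{1+V_T})$ regret on linear losses. For every large $v$, there are $\frac12$-strongly convex, $\frac12$-smooth losses with $V_T=O(v)$ on which it has $S_T=\Omega(\log v)$.*

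## 5 Conclusion

We determined how much a learner with gradient-variation regret has to move, and showed that a universal algorithm can attain the optimal regret rates with the least possible movement. Our universal algorithm covers only the case of constant $\phi$. It remains open whether the other points of the trade-off, in particular bounded $S_T$, are compatible with exactly logarithmic regret under unknown curvature.

## A Application: Network Games with Dishonest Players

Yan et al. (2023) distinguish honest play, where everyone follows the algorithm, from dishonest play, where the bounds revert to worst-case rates. Tsuchiya et al. (2025) interpolate between the two according to the total amount of deviation. Absolute stability allows unlimited deviation and confines its effect to a neighborhood.

Let the players be the vertices of a graph. Let $\mathcal N_i$ consist of player $i$ and her neighbors, with $|\mathcal N_i|\le\Delta$. Her loss $f^i$ is convex in her own action, satisfies Assumption 1 in that action, and obeys

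$$\|\nabla_if^i(x)-\nabla_if^i(y)\|^2\le L^2\sum_{j\in\mathcal N_i}\|x^j-y^j\|^2 .$$

The game may be general-sum, and dishonest players may act arbitrarily. Put $T_0=5T$ and $T_r=1+\ln T_{r-1}$.

**Theorem 4.** *Suppose that all players within distance $r\ge0$ of player $i$ are honest. The constants below depend only on $L^2\Delta$.*

*(i) If honest players run Algorithm 2, player $i$ has regret $O(\sqrt{T_r})$. This improves to $O(T_{r+1}/\lambda)$ if her loss is $\lambda$-strongly convex, and to $O(d\,T_{r+1}/\alpha)$ if it is $\alpha$-exp-concave.*

*(ii) If honest players run Algorithm 1 with $\phi(v)=(1+\ln v)^2$, player $i$ has regret $O(1)$ for $r\ge1$, and $O(\sqrt T\log^2T)$ for $r=0$.*

In (i), the convex bounds at distances $1,2,3,\dots$ from the nearest dishonest player are $\sqrt T,\sqrt{\log T},\sqrt{\log\log T},\dots$. No player needs to know the graph or who is honest.

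*Proof.* By the assumption on the gradients, $U_T^i\le2+L^2\sum_{j\in\mathcal N_i}S_T^j$. Also, $U_T^i\le5T$ always.

For (i), put $a=2+262L^2\Delta$ and $c=2a\ln(2a)$, so that $a(1+\ln c)\le c$ by Lemma 7. We show $U_T^i\le cT_r$ by induction on $r$. The case $r=0$ is clear. For $r\ge1$, the induction hypothesis applies to every $j\in\mathcal N_i$, and Theorem 3 gives

$$U_T^i\le a\big(1+\ln(cT_{r-1})\big)=a(\ln c+T_r)\le a(1+\ln c)T_r\le cT_r .$$

The regret bounds now follow from Theorem 3.

For (ii), $I_\phi\le3$, so every honest player has $S_T\le528$. If $r\ge1$, then $U_T^i\le2+528L^2\Delta$. Both bounds follow from Theorem 1. ∎

## B Proofs for Sections 2 and 3

A *pulse* of width $n$ and sign $\sigma\in\{\pm1\}$ is the scalar gradient sequence $\sigma\min\{r,2n-r\}/n$, for $r=1,\dots,2n$. It sums to $\sigma n$ and ends at zero. When it follows a zero gradient, its variation is $2/n$.

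### B.1 Proof of Proposition 1

Use $n^3$ pulses of width $n$ with alternating signs, each multiplied by $1/(4n)$, followed by one zero loss. Then $T=2n^4+1$ and $V_T\le n^3\cdot\frac2n\cdot\frac1{16n^2}=\frac18$.

Each pulse shifts $\hat x_t$ by $\eta/4$, in alternating directions, so $\hat x_t$ is never projected. After a zero gradient we have $x_t=\hat x_t$. Hence $x_t$ is displaced by $\eta/4$ over the $2n$ steps of each pulse, which takes movement at least $\eta^2/(32n)$ by Cauchy–Schwarz. Thus $S_T\ge\eta^2n^2/32$. ∎

### B.2 Proof of Lemma 1

Let $J=\lceil\tau/n\rceil$. For the analysis, set $g_s=0$ for $s>\tau$. This leaves $y_0,\dots,y_J$ unchanged and gives $\sum_{s\ge1}\|\delta_s\|^2\le v+1$.

Define $\theta_j(s)=\max\{0,1-|s/n-j|\}$ and $\ell_j=\sum_{s\ge1}\theta_j(s)g_s$. For $1\le s\le\tau$, we have $\sum_{j=0}^J\theta_j(s)=1$ and $x_s=\sum_{j=0}^J\theta_j(s)y_j$. Therefore

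$$\sum_{s=1}^\tau\langle g_s,x_s-u\rangle=\sum_{j=0}^J\langle\ell_j,y_j-u\rangle .$$

With $q_0=0$, each $y_j$ minimizes $\frac W2\|y-y_0\|^2+\langle q_j,y\rangle$ over $\mathcal X$. Apply Lemma 5, with indices starting at $0$, to the losses $\langle\ell_j,\cdot\rangle$ and the optimisms $m_j=q_j-\sum_{i<j}\ell_i$. With $e_j=\sum_{i\le j}\ell_i-q_j$, it bounds the last display by

$$\frac W2+\frac1W\sum_{j=0}^J\|e_j\|^2-\frac W8\sum_{j=1}^J\|y_j-y_{j-1}\|^2. \tag{B.1}$$

We have $\|e_0\|=\|\ell_0\|\le n/2$. For $j\ge1$, let $B_j=\{(j-1)n+1,\dots,(j+1)n\}$ and $c_s=\sum_{i=0}^j\theta_i(s)$. Then $c_s=1$ for $s\le jn$, $c_{jn+r}=1-r/n$ for $1\le r\le n$, and $c_s=0$ afterwards. In particular, $\sum_{s\in B_j}c_s=(3n-1)/2$. Hence

$$e_j=\sum_{s\in B_j}c_s\big(g_s-g_{(j-1)n}\big),\qquad\|e_j\|^2\le\Big(\frac{3n}2\sum_{s\in B_j}\|\delta_s\|\Big)^2\le\frac{9n^3}2\sum_{s\in B_j}\|\delta_s\|^2 .$$

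Each round lies in at most two of the sets $B_j$. Since $v\ge4$,

$$\sum_{j=0}^J\|e_j\|^2\le\frac{n^2}4+9n^3(v+1)\le12n^3v\le\frac{W^2}2 .$$

Finally, $nS\le\sum_{j=1}^J\|y_j-y_{j-1}\|^2$. Substituting both estimates into (B.1) proves the lemma. ∎

### B.3 Proof of Lemma 2

Write $n_i=2^in$ and $W_i=5\sqrt{n_i^3v}$. One round of phase $i$ has movement at most $1/n_i^2$, so the whole phase has movement at most $33/n_i$. The sum over all phases is at most $66/n$.

By Lemma 1, any initial part of phase $i$ has linearized regret at most $W_i$. A completed phase has linearized regret at most $-3W_i\le-W_{i+1}$, because $2^{3/2}<3$. The total is thus at most $W_0$ during phase $0$, and at most $0$ afterwards. ∎

### B.4 Proof of Theorem 1

Let round $T$ lie in epoch $K$, so that $4^K\le U_T$. By Lemma 2, epoch $k$ has linearized regret at most $15\cdot2^k\phi(4^k)$. Summing over $k\le K$ gives the regret bound.

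Since $\lfloor a\rfloor\ge a/2$ for $a\ge1$, epoch $k$ has movement at most $132\,\phi(4^k)^{-2/3}$. For $k\ge1$, monotonicity of $\phi$ gives $\phi(4^k)^{-2/3}\le I_\phi(4^k)-I_\phi(4^{k-1})$. Summing gives the stability bound. The bound on $U_T$ follows from $I_\phi(v)\le\ln v$ and Lemma 7. ∎

### B.5 Proof of Theorem 2

On linear losses, $\mathbb E x_t$ is a function of the past losses. The deterministic learner that plays $\mathbb E x_t$ has the same expected regret and, by Jensen's inequality, no larger movement. We may therefore assume that the learner is deterministic and construct the losses adaptively.

Let $c\pm e/2$ be the endpoints of a diameter of $\mathcal X$, where $\|e\|=1$. All gradients will be multiples of $e$. We record only the position $\xi_t=\langle e,x_t-c\rangle\in[-\frac12,\frac12]$, and we use the two endpoints as comparators.

A *stage* with integer parameters $n\ge1$ and $M\ge8$ consists of pulses of width $n$. Let $\zeta_j$ be the position in the first round of pulse $j$, which is determined before the pulse is chosen. With $\Sigma_j=\sigma_1+\dots+\sigma_j$, choose the sign $\sigma_j$ so that

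$$\sigma_j\big(\zeta_j+\Sigma_{j-1}/(2M)\big)\ge0 .$$

Let $s_j$ be the sum of $(\xi_t-\xi_{t-1})^2$ over consecutive rounds within pulse $j$. The stage ends after the first pulse $J$ for which

$$\sum_{j\le J}s_j\ge\frac1{128n},\qquad\text{or}\qquad|\Sigma_J|=M,\qquad\text{or}\qquad J=M^2 .$$

We say that the learner *moves* if the first condition holds.

**Lemma 4.** *A stage has variation at most $2M^2/n$, and its regret against either endpoint is at least $-nM$. If the learner does not move, its regret against some endpoint is at least $nM/8$.*

*Proof.* There are at most $M^2$ pulses, which gives the variation bound. By the choice of signs,

$$\sum_j\sigma_j\zeta_j\ge-\frac1{2M}\sum_j\sigma_j\Sigma_{j-1}=\frac{J-\Sigma_J^2}{4M}.$$

Let $\omega_j$ be the largest value of $|\xi_t-\zeta_j|$ in pulse $j$. The regret of the stage against the position $\xi^\star=\pm\frac12$ is at least

$$n\Big(\frac{J-\Sigma_J^2}{4M}-\xi^\star\Sigma_J-\sum_j\omega_j\Big). \tag{B.2}$$

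We have $\omega_j\le\min\{1,\sqrt{2ns_j}\}$. By Cauchy–Schwarz, any set of pulses with $\sum s_j<1/(128n)$ has $\sum\omega_j\le M/8$. This always applies to the first $J-1$ pulses, so $\sum_{j\le J}\omega_j\le M/8+1\le M/4$. Since $|\Sigma_J|\le M$, (B.2) is at least $-nM$.

If the learner does not move, then $\sum_{j\le J}\omega_j\le M/8$. Choose $\xi^\star$ with $-\xi^\star\Sigma_J=|\Sigma_J|/2$. Then (B.2) is at least

$$n\Big(\frac J{4M}+\frac{|\Sigma_J|}4-\frac M8\Big)\ge\frac{nM}8,$$

because $J=M^2$ or $|\Sigma_J|=M$. ∎

For $k\ge1$, set

$$v_k=4\cdot289^k,\qquad m_k=\lceil4\phi(v_k)^{1/3}\rceil,\qquad n_k=m_k^2,\qquad M_k=17^km_k .$$

Run, in order, the stages $(n_k,M_k)$ for which $v_k\le v$. If there are none, then $I_\phi(v)<8$ and a single zero loss suffices. After stage $k$, we have $U_t\le1+2\sum_{i\le k}289^i\le v_k$.

Put $R_k=n_kM_k=17^km_k^3$. Since $m_k$ is nondecreasing, $\sum_{i<k}R_i\le R_k/16$. If the learner did not move in stage $k$, Lemma 4 would make its total regret at the end of that stage at least

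$$\frac{R_k}8-\frac{R_k}{16}\ge4\cdot17^k\phi(v_k)=2\phi(v_k)\sqrt{v_k},$$

contrary to its guarantee. So the learner moves in every stage. As $m_k\le5\phi(v_k)^{1/3}$,

$$S_T\ge\frac1{3200}\sum_{k:\,v_k\le v}\phi(v_k)^{-2/3}.$$

On the other hand, monotonicity of $\phi$ gives

$$I_\phi(v)\le\ln v_1+\ln(289)\sum_{k:\,v_k\le v}\phi(v_k)^{-2/3}.$$

The stability bound follows from $\ln v_1<8$ and $\ln289<6$. The number of rounds is at most $\sum_k2n_kM_k^2=O(v\,\phi(v)^{4/3})$. ∎

### B.6 Proof of Corollary 1

For the upper bound in (i), use Theorem 1, the condition on $\phi$, and $I_\phi(Cv)\le I_\phi(v)+\ln C$ for $C\ge1$. For the lower bound, recall that $1+V_T\le U_T$ on linear losses. Theorem 2 therefore applies with $C\phi$ for some constant $C\ge1$, and $I_{C\phi}=C^{-2/3}I_\phi$.

For the upper bound in (ii), run $\mathsf{Brake}(\lceil66/s\rceil,v)$. For the lower bound, use one stage with $n=\lfloor1/(256s)\rfloor$ and $M=\lfloor\sqrt{n(v-1)/2}\rfloor\ge8$. The learner cannot move, since $s<1/(128n)$. By Lemma 4, its regret is at least $nM/8=\Omega(\sqrt{v/s^3})$. ∎

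## C Proofs for Section 4

### C.1 The Meta Learner

We first show that (4.2) has a solution. Drop the index $t$ from the weights and proposals, and write

$$x(p)=\sum_ip_ix_i,\qquad\Psi(x)=\langle g_{t-1},x\rangle+\frac{\gamma_t}2\|x-z_t\|^2 .$$

For $Z>0$, let $p(Z)$ minimize

$$\Psi(x(p))+\sum_i\frac{p_i}{\eta_i}\Big(\ln\frac{Zp_i}{\eta_iw_i}-1\Big)$$

over the simplex. The minimizer is unique, positive and continuous in $Z$. Its optimality conditions read

$$\frac1{\eta_i}\ln\frac{Zp_i}{\eta_iw_i}=\langle\nabla\Psi(x(p)),x(p)-x_i\rangle+\chi(Z),\qquad\chi(Z)=\sum_j\frac{p_j}{\eta_j}\ln\frac{Zp_j}{\eta_jw_j}.$$

The function $\chi$ is continuous. It tends to $-\infty$ as $Z\to0$ and to $+\infty$ as $Z\to\infty$. At any root, $p(Z)$ solves (4.2).

Next we show that the update (4.3) does not increase the total weight. Put

$$\mu_i=\eta_i\langle g_{t-1}+b_t,x_t-x_{t,i}\rangle,\qquad\epsilon_i=\eta_i\langle\delta_t,x_t-x_{t,i}\rangle\in[-\tfrac12,\tfrac12].$$

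We use $H_{t,i}\succeq\delta_t\delta_t^\top$, the inequality $e^{\epsilon-\epsilon^2}\le1+\epsilon$ for $\epsilon\ge-\frac12$, and the inequality $e^\mu\le1+\mu e^\mu$ for all real $\mu$. They give

$$w_{t+1,i}\le w_{t,i}e^{\mu_i}(1+\epsilon_i)\le w_{t,i}+w_{t,i}e^{\mu_i}(\mu_i+\epsilon_i).$$

By (4.2), the sum of the last terms is proportional to $\sum_ip_{t,i}\langle g_t+b_t,x_t-x_{t,i}\rangle=0$. Consequently, after any round of epoch $K$, the total weight is at most

$$\sum_{k\le K}2\cdot2^k\le2^{K+2}. \tag{C.1}$$

### C.2 Proof of Lemma 3

In epoch $j$, the coefficient $\gamma$ changes only when it is at most $2^j$, and then by a factor less than $2$. Hence $\gamma_{t+1}\le2^{j+1}$ for all $t$ in epoch $j$. In particular, $\gamma_{t_k}\le2^k$. Each epoch thus consists of ensemble rounds, possibly followed by one run of $\mathsf{Brake}$.

Let $E$ be the set of ensemble rounds in $[t_k,\tau]$. Let $i$ be the base learner created at $t_k$ with the matrices $H_t$ under consideration. Write

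$$\eta=2^{-k-2},\qquad h_t=h_{t,i},\qquad\Lambda=K-k+1,\qquad\Gamma=\gamma_{\tau+1}.$$

By (4.4),

$$Q:=\sum_{t\in E}\gamma_t\|x_t-z_t\|^2=140(\Gamma-\gamma_{t_k})\ge140(\Gamma-2^k). \tag{C.2}$$

**Meta Regret.** The weight of learner $i$ starts at $2^k$. By (4.3) and (C.1),

$$-\sum_{t\in E}h_t(x_{t,i})\le\frac{(K-k+2)\ln2}\eta\le\frac{2\Lambda}\eta. \tag{C.3}$$

**Base Regret.** Apply Lemma 5 along $E$, with $a_t=\eta^{-1}+8\gamma_t$ and $m_t=g_{t-1}$. The prediction error is $e_t=e_t'+b_t$, where

$$e_t'=\delta_t+2\eta H_t(x_{t,i}-x_t).$$

Let $B_t=I+2\eta^2\sum_{s\in E,\,s\le t}H_s$. Since $2\eta^2H_t\preceq\frac12I$, the matrix $A_t$ of Lemma 5 satisfies $A_t\succeq\frac2{3\eta}B_t$. It also satisfies $A_t\succeq8\gamma_tI$.

Since $2\eta\|\delta_t\|\le1$, we have $\|e_t'\|\le2\|\delta_t\|$. For the first choice of $H_t$, the matrix $B_t$ is a multiple of $I$. For the second, $e_t'$ is a multiple of $\delta_t$. In both cases $\|e_t'\|_{B_t^{-1}}\le2\|\delta_t\|_{B_t^{-1}}$, and so

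$$\|e_t\|^2_{A_t^{-1}}\le2\|e_t'\|^2_{A_t^{-1}}+2\|b_t\|^2_{A_t^{-1}}\le12\eta\|\delta_t\|^2_{B_t^{-1}}+\frac{\gamma_t}4\|x_t-z_t\|^2 .$$

Apply Lemma 6 to the scalars $\sqrt2\eta\|\delta_t\|$ in the first case and to the vectors $\sqrt2\eta\delta_t$ in the second. As $U_\tau\le8\cdot4^K$,

$$2\eta^2\sum_{t\in E}\|\delta_t\|^2_{B_t^{-1}}\le\rho\ln(1+2\eta^2U_\tau)\le\rho\ln(1+4^{K-k})\le2\rho\Lambda .$$

Lemma 5 now gives

$$\sum_{t\in E}\big(h_t(x_{t,i})-h_t(u)\big)\le\frac1{2\eta}+4\Gamma+\frac{12\rho\Lambda}\eta+\frac Q4. \tag{C.4}$$

**Correction Term.** The point $z_t$ is the decision of the previous ensemble round, or $x_0$ if there is none. Since $\gamma_t$ is nondecreasing and squared distances lie in $[0,1]$, summation by parts gives

$$\sum_{t\in E}\langle b_t,x_t-u\rangle=\frac Q2+\frac12\sum_{t\in E}\gamma_t\big(\|x_t-u\|^2-\|z_t-u\|^2\big)\ge\frac Q2-\frac\Gamma2. \tag{C.5}$$

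**Overall.** By (4.3),

$$\langle g_t,x_t-u\rangle=-h_t(u)-\langle b_t,x_t-u\rangle+\eta\|x_t-u\|_{H_t}^2 .$$

Combining (C.3), (C.4) and (C.5), and then using (C.2), yields

$$\sum_{t\in E}\Big(\langle g_t,x_t-u\rangle-\eta\|x_t-u\|^2_{H_t}\Big)\le\frac{15\rho\Lambda}\eta+\frac92\Gamma-\frac Q4\le95\rho\Lambda\,2^k-30\Gamma .$$

If an epoch $j$ uses $\mathsf{Brake}$ by round $\tau$, then $2^j<\Gamma$. By Lemma 2, that run has linearized regret at most $15\cdot2^j$. All these runs together contribute at most $30\Gamma$, which the last term cancels. ∎

### C.3 Proof of Theorem 3

Let round $T$ lie in epoch $K$, so that $2^K\le\sqrt{U_T}$ and $K\le\ln U_T$. Let $u$ be the best fixed decision.

**Stability.** Using $\ln(1+a)\ge a/2$ on $[0,1]$ in (4.4), the sum of $\|x_t-z_t\|^2$ over all ensemble rounds is at most

$$280\ln\gamma_{T+1}\le280(K+1)\ln2\le195(K+1).$$

In an ensemble round we have $z_t=x_{t-1}$, except possibly in the first round of an epoch, whose movement is at most $1$. Each run of $\mathsf{Brake}$ adds at most $66$. Hence $S_T\le262(K+1)$. The bound on $U_T$ follows from Lemma 7.

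**Convex Functions.** Apply Lemma 3 with $\rho=1$ to a single epoch $k$. Its linearized regret is at most

$$95\cdot2^k+2^{-k-2}\cdot9\cdot4^k\le98\cdot2^k.$$

Summing gives $\mathrm{Reg}_T\le196\sqrt{U_T}$. It also shows that the epochs before any given $k$ have total linearized regret at most $98\cdot2^k$. This settles the next two cases when $K<k$, so we assume $K\ge k$ in both.

**Strongly Convex Functions.** Let $k$ be the least integer with $2^k\ge2/\lambda$. Then $2^{-k-2}\|\delta_t\|^2\le\lambda/2$, so strong convexity cancels the last sum in Lemma 3 with $\rho=1$. Therefore

$$\mathrm{Reg}_T\le\big(98+95(K+1)\big)2^k=O\big((1+\ln U_T)/\lambda\big).$$

**Exp-concave Functions.** We shift indices as in Lemma 1 of Yan et al. (2023). With $r_t=\langle g_t,x_t-u\rangle$ and $r_0=0$,

$$\langle\delta_t,x_t-u\rangle=r_t-r_{t-1}-\langle g_{t-1},x_t-x_{t-1}\rangle .$$

Hence $\sum_{t\le T}\langle\delta_t,x_t-u\rangle^2\le6\sum_{t\le T}r_t^2+3S_T$. Let $k$ be the least integer with $2^k\ge3/\alpha$, so that $6\cdot2^{-k-2}\le\alpha/2$. Lemma 3 with $\rho=d$, together with exp-concavity, gives

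$$\mathrm{Reg}_T\le\big(98+95d(K+1)\big)2^k+S_T=O\big(d(1+\ln U_T)/\alpha\big).\qquad∎$$

### C.4 Proof of Corollary 2

Feeding the learner halved gradients gives a learner for linear losses with regret at most $C\sqrt{U_T}$, for some constant $C\ge1$. Theorem 2 with $\phi\equiv C$ provides vectors $\ell_1,\dots,\ell_T$ of norm at most $1$, with $T=O(v)$. On the feedback $\ell_t/2$, the original learner follows a trajectory $(x_t)$ with $S_T=\Omega(\log v)$.

For this fixed trajectory, define

$$f_t(x)=\tfrac12\langle\ell_t,x\rangle+\tfrac14\|x-x_t\|^2 .$$

These losses are $\frac12$-strongly convex and $\frac12$-smooth, they satisfy Assumption 1, and $V_T\le4T=O(v)$. Since $\nabla f_t(x_t)=\ell_t/2$, the learner follows the same trajectory on them. ∎

## D Supporting Lemmas

The first lemma is the standard analysis of optimistic follow-the-regularized-leader (see Syrgkanis et al., 2015), in the form that we need.

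**Lemma 5.** *Let $c\in\mathcal X$ and $0<a_1\le\dots\le a_J$. Let $h_1,\dots,h_J$ be convex polynomials of degree at most two, let $m_1,\dots,m_J\in\mathbb R^d$, and define*

$$P_j(y)=\frac{a_j}2\|y-c\|^2+\sum_{i<j}h_i(y),\qquad y_j=\arg\min_{y\in\mathcal X}\{P_j(y)+\langle m_j,y\rangle\}.$$

*With $A_j=\nabla^2P_j$ and $e_j=\nabla h_j(y_j)-m_j$, every $u\in\mathcal X$ satisfies*

$$\sum_{j=1}^J\big(h_j(y_j)-h_j(u)\big)\le\frac{a_J}2+\sum_{j=1}^J\|e_j\|^2_{A_j^{-1}}-\frac{a_1}8\sum_{j=2}^J\|y_j-y_{j-1}\|^2 .$$

*Proof.* Let $F_0=P_1$ and $F_j=P_j+h_j$, and let $\hat y_j$ minimize $F_j$ over $\mathcal X$. Convexity of $h_j$ and optimality of $y_j$ give

$$\begin{aligned}F_j(\hat y_j)&\ge P_j(\hat y_j)+h_j(y_j)+\langle m_j+e_j,\hat y_j-y_j\rangle\\&\ge P_j(y_j)+h_j(y_j)+\tfrac12\|\hat y_j-y_j\|_{A_j}^2+\langle e_j,\hat y_j-y_j\rangle\\&\ge P_j(y_j)+h_j(y_j)+\tfrac{a_1}4\|\hat y_j-y_j\|^2-\|e_j\|^2_{A_j^{-1}}.\end{aligned}$$

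Moreover,

$$P_j(y_j)\ge F_{j-1}(y_j)\ge F_{j-1}(\hat y_{j-1})+\tfrac{a_1}2\|y_j-\hat y_{j-1}\|^2 .$$

Sum over $j$, and use $F_0(\hat y_0)=0$ and $F_J(\hat y_J)\le a_J/2+\sum_jh_j(u)$. The claim follows from

$$\|y_j-\hat y_{j-1}\|^2+\|\hat y_{j-1}-y_{j-1}\|^2\ge\tfrac12\|y_j-y_{j-1}\|^2.\qquad∎$$

**Lemma 6** (Hazan et al., 2007)**.** *For $q_1,\dots,q_J\in\mathbb R^\rho$ and $B_j=I+\sum_{i\le j}q_iq_i^\top$,*

$$\sum_j\|q_j\|^2_{B_j^{-1}}\le\rho\ln\Big(1+\sum_j\|q_j\|^2\Big).$$

*Proof.* The $j$-th term equals $1-\det B_{j-1}/\det B_j$, which is at most $\ln(\det B_j/\det B_{j-1})$. The sum is therefore at most $\ln\det B_J$, and every eigenvalue of $B_J$ is at most $1+\sum_j\|q_j\|^2$. ∎

**Lemma 7.** *For $a,U>0$, we have $a(1+\ln U)\le U/2+a\ln(2a)$. Consequently, under Assumption 2, if $S_T\le C(1+\ln U_T)$, then $U_T\le4V_T+2a\ln(2a)$ with $a=2+2CL^2$.*

*Proof.* The first claim is $\ln y\le y-1$ at $y=U/(2a)$. For the second, (2.1) gives

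$$U_T\le2V_T+a(1+\ln U_T)\le2V_T+U_T/2+a\ln(2a).\qquad∎$$
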